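\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Jeig}{J_{\mathrm{eig}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\TV}{TV}
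\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\begin{document}

\title{Optimal Statistics for Collaborative Distributed Learning: Beyond Eigenvector Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-shot collaborative learning, in which each of $k$ worker nodes sends a low-dimensional empirical mean to a target node in order to minimize its expected population risk (EPR). Tong, Xu and Huang reduced this task to a nonconvex design problem, stated that its solutions are eigenvectors of the EPR norm matrix, and searched for them over all partitions of the nodes. We show that the restriction to eigenvectors is suboptimal, by a factor of exactly $k$ in the worst case, and we solve the unrestricted problem. For scalar transmission the solution is explicit. For vector transmission, with arbitrary dimensions and sample sizes, a design is globally optimal if and only if it is second-order stationary. A quantitative form of this result gives a deterministic algorithm with polynomially many iterations. Finally, we remove the Gaussian approximation and determine the local asymptotic minimax EPR over all statistic functions sent with finite precision. It is given by the same design problem, at an effective dimension that is an explicit staircase function of the word length.
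\end{abstract}

\section{Introduction}
When several devices hold samples from a common source, each can learn a better model by consulting the others, but bandwidth limits the exchange. The usual remedies, such as gradient quantization \cite{qsgd} and local updates \cite{stich}, reduce the traffic of an iterative procedure. Tong, Xu and Huang \cite{txh} asked what a device should send if it may speak only once and only a few numbers long.

Their setting has nodes $0,1,\dots,k$. Node $i$ holds $n_i$ independent samples $x^{(i)}_j$ from a distribution $P_X$ on a finite alphabet $\cX$. Each node $i\ge1$ sends the empirical mean of a statistic function $f_i\colon\cX\to\reals^{m_i}$ to node $0$, which combines the messages with its own samples into a parameter $\hat\theta$. Given a loss $\ell$, the goal is to minimize the expected population risk (EPR)
\begin{equation}\label{eq:epr}
\E\Big[\sum_{x}P_X(x)\ell(x;\hat\theta)\Big]-\min_\theta\sum_xP_X(x)\ell(x;\theta).
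\end{equation}
For $m_i=m$, a Gaussian approximation reduces \eqref{eq:epr} to a design problem governed by a positive semidefinite matrix $H$, the EPR norm matrix. The main result of \cite{txh} (Theorem~3 and Corollary~7 there) states that the optimal statistic functions are eigenvectors of $H$. They are assigned to the nodes by enumerating partitions, whose number is superexponential in $k$. The abstract of the later journal paper \cite{txh2} also prescribes leading eigenvectors; our comparisons refer to the statements in \cite{txh}.

We show that the eigenvector statement fails already for $k=2$, and that the best allocation of eigenvectors can lose a factor of $k$, but no more. The statistic functions must instead span invariant subspaces of a second matrix, which depends on the design. Our main theorem says that this condition, together with the nonnegativity of one explicit quadratic form, is necessary and sufficient for global optimality. It holds for all $H$, $k$, $n_i$ and $m_i$, and it is stable enough to replace the enumeration by a local search of polynomial length. We then return to \eqref{eq:epr} itself and find its optimal first-order term when the means are rounded, with a converse that covers all estimators and adaptively chosen statistic functions.

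Earlier work on linear compression for decentralized estimation shows that the problem is NP-hard for general sensor models \cite{lgz}. Under a budget on the total number of messages, Fang and Li \cite{fang} give optimal designs for identical sensors and near-optimal ones for proportional noise covariances. Our scalar solution adapts a known method, majorization followed by multilevel water-filling \cite{va,ps}. The closest results to the vector theorem come from frame theory. Local minimizers of convex frame potentials are global in rank one \cite{bf,mnsv,mrs1}. In higher rank, Massey, Ruiz and Stojanoff \cite{mrs2} describe the spectra of minimizers of the quadratic potential, and Needham and Shonkwiler \cite{ns} exclude its spurious local minima for equal weights when a tight fusion frame exists. The spectra of sums of Hermitian matrices form a polytope \cite{fulton}, and Franks \cite{franks} approximately realizes a given spectrum by a randomized algorithm, which offers a different computational route over $\mathbb C$. Regarding precision, exact sums of discrete variables can carry the entropy of several dimensions \cite{cs}, and the scale of $\frac12\log n$ bits per dimension is known for approximate sufficient statistics \cite{ht}.

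Compared with these works, our vector theorem allows any weight matrix, ranks and sample sizes, assumes no tight frame, and excludes degenerate saddles with explicit bounds. Our finite-precision theorem optimizes over the statistic functions and gives the exact constant on every step of the staircase. Section~\ref{sec:pre} sets up the design problem. Sections~\ref{sec:scalar} and~\ref{sec:vector} solve it for scalar and vector transmission, and Section~\ref{sec:finite} treats finite precision. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
Throughout, $\cX=\{0,\dots,d\}$, $1\le m_i\le d$ and $N=n_0+\dots+n_k$. Norms and inner products are Euclidean or Frobenius unless marked otherwise, and $[A,B]=AB-BA$.

\subsection{Local Approximation of the EPR}
We identify a distribution with the vector $p\in\reals^d$ of probabilities of the symbols $1,\dots,d$. Fix a distribution $p^\circ$ of full support and put $\Sigma=\diag(p^\circ)-p^\circ p^{\circ\T}$. The population loss $L_p(\theta)$ is affine in $p$, so it is defined for all $p\in\reals^d$. Let $\theta(p)$ be a minimizer, and let $\cE_p(\theta)=L_p(\theta)-L_p(\theta(p))$.

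We assume that $\theta$ ranges over a compact set $\Theta\subset\reals^D$ on which each $\ell(x;\cdot)$ is continuous. We also assume that $L_{p^\circ}$ has a unique minimizer $\theta^*$, that it is interior, that each $\ell(x;\cdot)$ is $C^2$ near it, and that $V=\nabla^2L_{p^\circ}(\theta^*)$ is positive definite. Let $\Gamma$ have the columns $\nabla\ell(x;\theta^*)-\nabla\ell(0;\theta^*)$, $x=1,\dots,d$, and define
\begin{equation}
T=-V^{-1/2}\Gamma\Sigma^{1/2},\qquad H=T^\T T .
\end{equation}
By the implicit function theorem, $\theta(p)$ is $C^1$ near $p^\circ$, with derivative $V^{-1/2}T\Sigma^{-1/2}$ at $p^\circ$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\cE_p(\theta)=\big(\tfrac12+o(1)\big)\big\|V^{1/2}(\theta-\theta(p))\big\|^2
\end{equation}
as $(p,\theta)\to(p^\circ,\theta^*)$. Compactness then gives
\begin{equation}\label{eq:global}
\cE_p(\theta)\asymp\|\theta-\theta(p)\|^2,\quad \cE_p(\theta(p'))=O(\|p'-p\|^2),
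\end{equation}
uniformly for $p$ near $p^\circ$, $\theta\in\Theta$ and $p'\in\reals^d$.

The matrix $H$ is the EPR norm matrix of \cite{txh}, written in an orthonormal basis of the complement of its null vector $\sqrt{P_X}$. Every positive semidefinite $H$ occurs, since the losses $\frac12\|\theta-\psi(x)\|^2$ give $V=I$ and an arbitrary $\Gamma$. Sections~\ref{sec:scalar} and~\ref{sec:vector} use only that $H\succeq0$ and $H\ne0$, so they also apply to the unreduced matrix of \cite{txh}. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_1,\dots,v_d$.

\subsection{The Design Problem}
In the Gaussian approximation, node $i$ observes an unknown vector in noise of covariance $I/n_i$, and its statistic reveals the projection of this observation on an $m_i$-dimensional subspace. A \emph{design} is therefore a tuple $\Pi=(\Pi_1,\dots,\Pi_k)$ of orthogonal projections of $\reals^d$ with $\rank\Pi_i=m_i$. Put
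\begin{equation}
S=\sum_{i=1}^kn_i\Pi_i,\quad M=n_0I+S,\quad G=M^{-1}HM^{-1}.
\end{equation}
The maximum likelihood estimator has covariance $M^{-1}$ and EPR $\frac12R(\Pi)$, where $R(\Pi)=\tr(HM^{-1})$. The problem of \cite{txh}, with unequal dimensions allowed, is
\begin{equation}\label{eq:design}
J=J(m_1,\dots,m_k)=\min_\Pi R(\Pi).
\end{equation}
We write $\Jeig$ for the minimum over \emph{eigenvector allocations}, that is, designs whose ranges are spanned by subsets of the fixed basis $v_1,\dots,v_d$. This is the quantity that the partition searches of \cite{txh} are built to compute.

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$. The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues, so
\begin{equation}\label{eq:align}
R(\Pi)\ge\sum_{j=1}^d\frac{\lambda_j}{n_0+s_j}.
\end{equation}
We call $\Pi$ \emph{aligned} if the basis $v_1,\dots,v_d$ can be chosen so that $Sv_j=s_jv_j$ for all $j$. Then \eqref{eq:align} is an equality. Any design can be aligned by applying one orthogonal transformation to all its subspaces, and this does not increase $R$.

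\section{Scalar Transmission}\label{sec:scalar}
Here $\Pi_i=\mu_i\mu_i^\T$ for unit vectors $\mu_i$. Order the workers so that $n_1\ge\dots\ge n_k$, and let $r=\min(k,\rank H)$. Put $\nu_j=n_j$ for $j<r$ and $\nu_r=n_r+\dots+n_k$. For $1\le a\le b\le r$, the \emph{water level} $w(a,b)$ is the unique solution $w$ of
\begin{equation}\label{eq:level}
\sum_{j=a}^b\big(w\sqrt{\lambda_j}-n_0\big)_+=\sum_{j=a}^b\nu_j .
\end{equation}

\begin{algorithm}[t]
\caption{Water-Filling Algorithm}\label{alg:scalar}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\{\lambda_j,v_j\}_{j=1}^d$ and $\{n_i\}_{i=0}^k$
\STATE $a\gets1$, and $s_j^*\gets0$ for all $j$
\WHILE{$a\le r$}
\STATE $b\gets$ the largest maximizer of $w(a,\cdot)$ on $\{a,\dots,r\}$
\STATE $w_j\gets w(a,b)$, $s_j^*\gets(w_j\sqrt{\lambda_j}-n_0)_+$ for $a\le j\le b$
\STATE $a\gets b+1$
\ENDWHILE
\STATE Find orthonormal $u_1,\dots,u_r\in\reals^k$ such that $\sum_js_j^*u_ju_j^\T$ has diagonal $(n_1,\dots,n_k)$
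\RETURN $\mu_i=n_i^{-1/2}\sum_{j\le r}\sqrt{s_j^*}\,u_j(i)\,v_j$ for all $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scalar}
The vectors $u_j$ in Algorithm~\ref{alg:scalar} exist, the output is an optimal design, and
\[
J(1,\dots,1)=\sum_{j=1}^d\frac{\lambda_j}{n_0+s_j^*}.
\]
\end{theorem}

The algorithm solves $O(k^2)$ piecewise linear equations \eqref{eq:level}, and the $u_j$ are obtained by at most $k-1$ plane rotations \cite{chanli}. For one worker it returns $\mu_1=\pm v_1$, as in \cite{txh}. The two answers separate at $k=2$.

\begin{proposition}[Two workers]\label{prop:two}
Let $k=2$ and $\lambda_2>0$. Then $s_2^*$ is the point of $[0,n_2]$ nearest to
\[
\frac{(2n_0+n_1+n_2)\sqrt{\lambda_2}}{\sqrt{\lambda_1}+\sqrt{\lambda_2}}-n_0,
\]
and $s_1^*=n_1+n_2-s_2^*$. The angle $\vartheta$ between the optimal statistics satisfies $\sin^2\vartheta=s_1^*s_2^*/(n_1n_2)$. Moreover, $J<\Jeig$ if and only if
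\begin{equation}\label{eq:two}
\frac{n_0+n_1}{n_0+n_2}<\sqrt{\frac{\lambda_1}{\lambda_2}}<\frac{n_0+n_1+n_2}{n_0}.
\end{equation}
\end{proposition}

For example, take $n_0=n_1=n_2=n$ and $H=\diag(4,1)$. The best allocation gives $v_1$ to both workers, and $\Jeig=7/(3n)$. The statistics
\[
\mu_{1,2}=\sqrt{5/6}\,v_1\pm\sqrt{1/6}\,v_2
\]
give $M=n\diag(8/3,4/3)$ and the smaller value $J=9/(4n)$. Geometrically, they lean to opposite sides of $v_1$. Their cross terms cancel, so each worker divides its samples between two directions while sending one number. In this example $G$ is a multiple of the identity. The argument in \cite{txh} assumes that the eigenvalues of $G$ can be taken to be distinct, whereas water-filling forces them to coincide throughout the open region \eqref{eq:two}.

\section{Vector Transmission}\label{sec:vector}
We first measure what is lost by allocating eigenvectors.

\begin{theorem}\label{thm:price}
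If $m_1=\dots=m_k=m$, then $\Jeig\le kJ$. For every $k$ and $m$, the supremum of $\Jeig/J$ over all instances is $k$, even if $H$ is required to have distinct eigenvalues. Computing $\Jeig$ is strongly NP-hard already for $m=1$.
\end{theorem}

In the instances that we use to approach the factor $k$, the target has far fewer samples than the workers.

When some $m_i>1$, majorization no longer describes the possible spectra of $S$. We characterize the optimum through rotations of the subspaces instead. For a tuple $A=(A_1,\dots,A_k)$ of real antisymmetric matrices, let $\Pi^A$ have the components $e^{A_i}\Pi_ie^{-A_i}$, and let $\|A\|^2=\sum_i\|A_i\|^2$. Expanding the inverse in $R$ gives
\begin{equation}\label{eq:expand}
R(\Pi^{tA})=R(\Pi)+t\langle\nabla R,A\rangle+t^2Q(A)+O(t^3).
\end{equation}
Here $(\nabla R)_i=n_i[\Pi_i,G]$ and, with $\dot M=\sum_in_i[A_i,\Pi_i]$,
\begin{equation}\label{eq:Q}
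\begin{split}
Q(A)={}&\frac12\sum_{i=1}^kn_i\big\langle[A_i,G],[A_i,\Pi_i]\big\rangle\\
&+\tr\big(G\dot MM^{-1}\dot M\big).
\end{split}
\end{equation}

\begin{theorem}[Characterization of optimal statistics]\label{thm:main}
For all $H$, $k$, $n_i$ and $m_i$, a design solves \eqref{eq:design} if and only if
\begin{enumerate}
\item[(i)] the range of each $\Pi_i$ is spanned by eigenvectors of $G$, and
\item[(ii)] $Q(A)\ge0$ for all $A$.
\end{enumerate}
Every such design is aligned.
\end{theorem}

Thus the total information $S$ is diagonal in an eigenbasis of $H$, although the individual projections need not be. If $G$ has distinct eigenvalues at an optimum, its eigenvectors are those of $H$, and the conclusion of \cite{txh} is recovered.

We deduce Theorem~\ref{thm:main} from a quantitative statement, a strict saddle property in the sense of \cite{ge}. Rescaling $H$, or all the $n_i$ together, does not change the optimal designs. For the rest of this section we therefore allow real $n_i$ and normalize $\lambda_1=1$ and $\min_{i\ge0}n_i=1$.

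\begin{theorem}\label{thm:robust}
There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le1$ and $\kappa=dN/\epsilon$. If $\Pi$ is aligned and $R(\Pi)\ge J+\epsilon$, then
\[
\|\nabla R\|\ge c_0\kappa^{-8}\quad\text{or}\quad\min_{\|A\|=1}Q(A)\le-c_0\kappa^{-8}.
\]
\end{theorem}

No gap between eigenvalues is assumed. This matters because repeated eigenvalues of $G$ cannot be avoided.

\begin{algorithm}[t]
\caption{Subspace Rotation Algorithm}\label{alg:vector}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $H$, $\{n_i\}_{i=0}^k$, $\epsilon$, and any design $\Pi$
\STATE $\zeta\gets c_0\kappa^{-8}$, $t\gets c_1\kappa^{-11}$
\LOOP
\STATE Align $\Pi$
\IF{$\|\nabla R\|\ge\zeta$}
\STATE $A\gets-\nabla R/\|\nabla R\|$
\ELSIF{$Q$ has an eigenvalue at most $-\zeta$}
\STATE $A\gets$ a unit eigenvector for it with $\langle\nabla R,A\rangle\le0$
\ELSE
\RETURN orthonormal bases of the ranges of the $\Pi_i$
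\ENDIF
\STATE $\Pi\gets\Pi^{tA}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
For a small absolute constant $c_1>0$ and any initial design, Algorithm~\ref{alg:vector} stops after $O(\kappa^{31})$ iterations with $R(\Pi)<J+\epsilon$.
\end{corollary}

An iteration consists of eigendecompositions and exponentials of matrices of order at most $kd^2$, which we regard as exact operations. Since $J\ge1/N$ after normalization, a relative error $\epsilon$ needs a number of iterations polynomial in $d$, $1/\epsilon$ and the original ratio $N/\min_in_i$. This ratio is $O(k)$ for comparable sample sizes. The exponents are not optimized, and the bound is meant only to establish polynomial growth.

\section{Finite-Precision Transmission}\label{sec:finite}
Problem \eqref{eq:design} treats the empirical distributions as Gaussian, while they actually lie on a lattice. We now solve the original problem \eqref{eq:epr}, taking the word length into account.

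Let $N\to\infty$ with $n_i/N\to\alpha_i>0$, and keep $d$, $k$ and the $m_i$ fixed. Worker $i$ uses a function $f_i\colon\cX\to[0,1]^{m_i}$ and sends its empirical mean to $b_i$ binary places:
\begin{equation}\label{eq:message}
Y_i=\Big\lfloor\frac{2^{b_i}}{n_i}\sum_{j=1}^{n_i}f_i(x_j^{(i)})\Big\rfloor\in\ints^{m_i}.
\end{equation}
The workers speak in the order $1,\dots,k$. The function $f_i$ may depend on $N$, $p^\circ$, shared randomness, the samples of node $0$ and the earlier messages. Node $0$ may use any estimator. With $p_h=p^\circ+\Sigma^{1/2}h/\sqrt N$, the local minimax EPR is
\[
\cR_N(C)=\inf_{\{f_i\},\hat\theta}\ \sup_{\|h\|\le C}\E_{h}\big[\cE_{p_h}(\hat\theta)\big].
\]

\begin{definition}\label{def:eff}
Write $x\ll y$ for $x/y\to0$. Worker $i$ has \emph{effective dimension} $r_i$, a fixed integer, if either
\begin{enumerate}
\item[(a)] $r_i=m_i$ and $N^{1/2}\ll2^{b_i}\ll N$, or
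\item[(b)] $r_i\ge2m_i$ and $N^{r_i/2}\ll2^{m_ib_i}\ll N^{(r_i+1)/2}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:finite}
Suppose that the workers have effective dimensions $r_1,\dots,r_k$, and put $\bar r_i=\min(r_i,d)$. Then
\[
\lim_{C\to\infty}\limsup_{N\to\infty}\ N\,\Big|\cR_N(C)-\tfrac12J(\bar r_1,\dots,\bar r_k)\Big|=0 .
\]
The same holds if the $f_i$ must be fixed before any data are seen.
\end{theorem}

For $b_i=\lceil\gamma\log_2N\rceil$, the effective dimension is
\[
r_i=\begin{cases}m_i,&\frac12<\gamma<1,\\ \lfloor2m_i\gamma\rfloor,&\gamma>1,\ 2m_i\gamma\notin\ints.\end{cases}
\]
For instance, a three-dimensional statistic is worth $3$ dimensions for $\frac12<\gamma<1$, then $6$ for $1<\gamma<\frac76$, and $7$ for $\frac76<\gamma<\frac43$. On each step the optimal subspaces are those of Theorem~\ref{thm:main}.

Each step strictly lowers the risk as long as $r_i<\rank H$. Indeed, $\rank G=\rank H$, so some unit vector $v$ orthogonal to the range of $\Pi_i$ has $v^\T Gv>0$. Adding $v$ to that range lowers $R$ by $n_iv^\T Gv/(1+n_iv^\T M^{-1}v)$. Once all $r_i\ge\rank H$, the EPR has the pooled-data value $\tr H/(2N)$.

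\section{Conclusion}
Optimal statistics for one-shot collaboration can be oblique to the eigenvectors of the EPR norm matrix. They are characterized by a second-order condition, can be approximated by local rotations, and determine the minimax EPR of rounded empirical means. As in \cite{txh}, the designs are local to a reference distribution. Theorem~\ref{thm:finite} concerns messages of the form \eqref{eq:message}, not arbitrary encoders with the same number of bits. It leaves open word lengths up to $\frac12\log_2N+O(1)$ and those within $O(1)$ bits of a jump of the staircase.

\section*{Appendix}

\subsection{Proofs of Theorem~\ref{thm:scalar} and Proposition~\ref{prop:two}}
We use the Schur--Horn theorem \cite{horn}: for nonincreasing $s,n\in\reals^k$, a real symmetric matrix with spectrum $s$ and diagonal $n$ exists if and only if $\sum_{j\le t}s_j\ge\sum_{j\le t}n_j$ for all $t$, with equality at $t=k$.

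\emph{Feasibility.} Let $[a,b]$ be a block formed by the algorithm. For $a\le t\le b$ we have $w(a,t)\le w(a,b)$. Hence $\sum_{j=a}^ts_j^*\ge\sum_{j=a}^t\nu_j$, with equality at $t=b$. If the next block $[b+1,b']$ had level at least $w(a,b)$, then \eqref{eq:level} would give $w(a,b')\ge w(a,b)$, contrary to the choice of $b$. So $w_j$ and $s_j^*$ are nonincreasing, and the Schur--Horn theorem provides the $u_j$. The output satisfies $\|\mu_i\|=1$ and $S=\sum_js_j^*v_jv_j^\T$.

\emph{Optimality.} For any design, the nonzero $s_j$ are the nonzero eigenvalues of the Gram matrix of the vectors $\sqrt{n_i}\mu_i$. If $a$ starts a block, the Schur--Horn theorem therefore gives
\begin{equation}\label{eq:tail}
\sum_{j=a}^rs_j\le\sum_{i=a}^kn_i=\sum_{j=a}^rs_j^*.
\end{equation}
For $j\le r$, the number $s_j^*$ minimizes $\lambda_j/(n_0+s)+s/w_j^2$ over $s\ge0$. For $j>r$, either $\lambda_j=0$ or $s_j=s_j^*=0$. By \eqref{eq:align},
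\[
R(\Pi)-\sum_{j=1}^d\frac{\lambda_j}{n_0+s_j^*}\ge\sum_{j=1}^rw_j^{-2}(s_j^*-s_j).
\]
The weights $w_j^{-2}$ are positive, nondecreasing and constant on blocks. The right side is thus a nonnegative combination of the differences in \eqref{eq:tail}, which proves the theorem.

For $k=2$, the possible spectra are $(n_1+n_2-s,s,0,\dots,0)$ with $0\le s\le n_2$. By \eqref{eq:align}, we must minimize the strictly convex function
\[
\frac{\lambda_1}{n_0+n_1+n_2-s}+\frac{\lambda_2}{n_0+s}
\]
on this interval, which gives the stated $s_2^*$. Eigenvector allocations realize exactly the two endpoints, and the minimizer is interior exactly when \eqref{eq:two} holds. The Gram determinant is $n_1n_2\sin^2\vartheta=s_1^*s_2^*$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}
Assume $n_1\ge\dots\ge n_k$, and let $s$ be the spectrum of $S$ for an optimal design. The first $i-1$ summands of $S$ have total rank at most $(i-1)m$. By the min-max principle, $s_j\le n_i+\dots+n_k\le kn_i$ for $j>(i-1)m$. Also $s_j=0$ for $j>km$. Give worker $i$ the vectors $v_j$ with $(i-1)m<j\le\min(im,d)$, and fill its remaining positions with other eigenvectors. Then direction $j$ receives weight at least $s_j/k$, and \eqref{eq:align} gives $\Jeig\le kJ$.

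For sharpness, take $d=km$, $n_0=1$ and $n_1=\dots=n_k=t^4$, with $t\to\infty$. Let $m$ eigenvalues of $H$ equal $1$ and the others equal $t^{-2}$. An allocation that omits an eigenvector has $R\ge t^{-2}$. Any other allocation uses each eigenvector exactly once. Hence $\Jeig\ge m/(1+t^4)$ for large $t$. By the Schur--Horn theorem, there is a scalar design in $\reals^k$ with
\[
S=\diag\big(kt^4-(k-1)t^3,\ t^3,\dots,t^3\big).
\]
The direct sum of $m$ copies has ranks $m$ and shows that
\[
J\le\frac{m}{kt^4-(k-1)t^3}+\frac{m(k-1)}{t^5}=\frac{m+o(1)}{kt^4}.
\]
Both $J$ and $\Jeig$ are continuous in the eigenvalues, so these can be perturbed to be distinct.

For hardness we reduce from 3-Partition, which is strongly NP-complete \cite{gj}. Given integers $n_1,\dots,n_{3d}\in(B/4,B/2)$ with sum $dB$, it asks for a partition into $d$ groups of sum $B$. Take $m=1$, $n_0=1$ and $H=I$. By strict convexity, $\Jeig\le d/(1+B)$ if and only if such a partition exists. \qed

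\subsection{Proof of Theorem~\ref{thm:robust}}
The proof rests on an alternative. If certain spaces of matrices are linearly independent, they yield an inequality valid for every design. If they are dependent, the dependence yields a direction of negative curvature.

Write all matrices in the basis $v_1,\dots,v_d$. For a nonempty proper subset $\cI\subset\{1,\dots,d\}$, let $E=\spn\{v_q:q\in\cI\}$, with orthogonal projection $P_E$. Let $\cH$ be the space of matrices $X$ whose entries $X_{jq}$ vanish unless $j\notin\cI$ and $q\in\cI$. Given a design $\Pi'$ whose projections commute with $P_E$, define
\begin{align*}
\cN_0&=\{X\in\cH:\ X_{jq}=0\text{ whenever }j>q\},\\
\cN_i&=\{X\in\cH:\ X=(I-\Pi_i')X\Pi_i'\},\quad1\le i\le k.
\end{align*}
The next lemma is a form of the classical derivation of eigenvalue inequalities from intersections of Schubert varieties \cite{fulton}, combined with the tangent space criterion used by Belkale \cite{belkale}. We include a proof.

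\begin{lemma}\label{lem:schubert}
If the sum $\cN_0+\dots+\cN_k$ is direct, then for every design $\Pi^*$ the eigenvalues $s_1^*\ge\dots\ge s_d^*$ of $S^*=\sum_in_i\Pi_i^*$ satisfy
\[
\sum_{q\in\cI}s_q^*\ge\sum_{i=1}^kn_i\tr(P_E\Pi_i').
\]
\end{lemma}

\begin{proof}
Let $\pi_i\colon\cH\to\cN_i$ be the orthogonal projections. Thus $\pi_0$ keeps the entries with $j<q$, and $\pi_iX=(I-\Pi_i')X\Pi_i'$ for $i\ge1$. The map $X\mapsto(\pi_0X,\dots,\pi_kX)$ is the adjoint of the injective summation map, so it is onto $\cN_0\times\dots\times\cN_k$. This remains true after complexification, and we now work over $\mathbb C$.

Let $W_i$ be the range of $\Pi_i'$, so that $\dim(E\cap W_i)=\tr(P_E\Pi_i')$. Let $V_q=\spn(v_q,\dots,v_d)$. In the Grassmannian of $|\cI|$-dimensional subspaces $E'\subset\mathbb C^d$, consider the closed subvarieties
\begin{align*}
\cY_0&=\{E':\dim(E'\cap V_q)\ge\dim(E\cap V_q)\text{ for all }q\},\\
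\cY_i&=\{E':\dim(E'\cap W_i)\ge\dim(E\cap W_i)\}.
\end{align*}
The map $X\mapsto(I+X)E$, $X\in\cH$, is a chart around $E$. In this chart $\ker\pi_i\subset\cY_i$. Indeed, $\pi_0X=0$ gives $(I+X)v_q\in V_q$ for $q\in\cI$, and $\pi_iX=0$ gives $(I+X)(E\cap W_i)\subset W_i$.

For $\gamma=(\gamma_0,\dots,\gamma_k)\in GL_d(\mathbb C)^{k+1}$ near the identity, consider the equations $\pi_i(\gamma_i^{-1}\cdot X)=0$, $0\le i\le k$, where the dot denotes the action on subspaces in the chart. At the identity they are solved by $X=0$, and their derivative in $X$ is onto. By the implicit function theorem they are solvable for all nearby $\gamma$. So the set of $\gamma$ with $\bigcap_i\gamma_i\cY_i\ne\emptyset$ has nonempty Euclidean interior. This set is Zariski closed, because it is the image of a closed set under projection along a projective variety. It is therefore all of $GL_d(\mathbb C)^{k+1}$.

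Choose $\gamma_i$ to map $W_i$ onto the range of $\Pi_i^*$, and $\gamma_0$ to map $v_1,\dots,v_d$ to an ordered orthonormal eigenbasis of $S^*$. Take $E'$ in the intersection. Then $\tr(P_{E'}\Pi_i^*)\ge\tr(P_E\Pi_i')$ for each $i$. Choosing vectors in decreasing order of $q$, we also obtain an orthonormal basis $\{x_q\}_{q\in\cI}$ of $E'$ with $x_q\in\gamma_0V_q$. Hence $\tr(P_{E'}S^*)\le\sum_{q\in\cI}s_q^*$, and the lemma follows.
\end{proof}

We now prove the theorem. All $O(\cdot)$ constants in this proof are absolute. Let $\Pi$ be aligned with $R(\Pi)\ge J+\epsilon$, and suppose that $\rho=\|\nabla R\|<c_0\kappa^{-8}$. Then $\|[\Pi_i,G]\|\le\rho$ for each $i$. In the aligning basis $G$ is diagonal, with entries $g_j=\lambda_j/(n_0+s_j)^2\in[0,1]$. Note that $k\le N\le\kappa$.

\emph{Step 1: a gap in the spectrum of $G$.} Let $s^*$ be the spectrum for an optimal design. By \eqref{eq:align} and convexity, $\epsilon\le\sum_jg_j(s_j^*-s_j)$. Let $\tau_1<\tau_2<\cdots$ be the distinct values of the $g_j$. Since $\sum_js_j^*=\sum_js_j$, summation by parts gives
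\[
\epsilon\le\sum_l(\tau_{l+1}-\tau_l)\sum_{q:\,g_q\le\tau_l}(s_q-s_q^*).
\]
Some term is at least $\epsilon/d$. For that $l$, put $\delta=\tau_{l+1}-\tau_l$ and $\cI=\{q:g_q\le\tau_l\}$. As $\delta\le1$ and the inner sum is at most $dN$,
\begin{equation}\label{eq:gap}
\delta\ge\kappa^{-2},\qquad\sum_{q\in\cI}(s_q-s_q^*)\ge\kappa^{-1}.
\end{equation}

\emph{Step 2: a linear dependence.} Let $\Pi_i^\circ$ be the block diagonal part of $\Pi_i$ with respect to $E\oplus E^\perp$. Since $g_j-g_q\ge\delta$ for $j\notin\cI$ and $q\in\cI$, we have $\|\Pi_i-\Pi_i^\circ\|\le\rho/\delta$. Let $\Pi_i'$ project on $m_i$ leading eigenvectors of $\Pi_i^\circ$, each chosen in $E$ or in $E^\perp$. It commutes with $P_E$ and is a nearest projection of rank $m_i$ to $\Pi_i^\circ$. Therefore
\begin{equation}\label{eq:round}
\|\Pi_i'-\Pi_i\|\le2\rho\kappa^2 .
\end{equation}
For small $c_0$, \eqref{eq:gap} and \eqref{eq:round} give
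\[
\sum_in_i\tr(P_E\Pi_i')\ge\sum_{q\in\cI}s_q-2\rho\kappa^3>\sum_{q\in\cI}s_q^* .
\]
By Lemma~\ref{lem:schubert}, the sum of the $\cN_i$ is not direct. So there are $X_i\in\cN_i$, $1\le i\le k$, with
\[
\sum_in_i\|X_i\|^2=1,\qquad B=\sum_in_iX_i\in\cN_0 .
\]
In particular $\|X_i\|\le1$ and $\|B\|\le\kappa^{1/2}$.

\emph{Step 3: a direction of negative curvature.} We rotate subspace $i$ along $X_i$ and add a common rotation that nearly restores alignment. Define $\Omega\in\cN_0$ by
\[
\Omega_{jq}=\frac{B_{jq}}{s_j-s_q+\delta}\qquad(j<q).
\]
Alignment gives $s_j\ge s_q$ here. Thus $\delta\|\Omega\|\le\kappa^{1/2}$, $\|\Omega\|\le\kappa^{5/2}$ and $[\Omega,S]=\delta\Omega-B$. For $X\in\cH$, put $X^\pm=X\pm X^\T$ and $(\cD X)_{jq}=(g_j-g_q)X_{jq}$. We take
\[
A_i=\Omega^-+X_i^-,\qquad\text{so that}\quad\|A\|^2\le8\kappa^6 .
\]
For $X,X'\in\cH$ and symmetric $Y$, we have $[X^-,Y]=[X,Y]+[X,Y]^\T$ and $\langle X^+,X'^+\rangle=2\langle X,X'\rangle$. Since $[X_i,\Pi_i']=X_i$, it follows from \eqref{eq:round} that
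\begin{align*}
[X^-,G]&=-(\cD X)^+,\qquad[\Omega^-,S]=(\delta\Omega-B)^+,\\
[X_i^-,\Pi_i]&=X_i^++O(\rho\kappa^2).
\end{align*}
Hence $\dot M=\delta\Omega^++O(\rho\kappa^3)$. As $G\preceq I$ and $M^{-1}\preceq I$, the last term of \eqref{eq:Q} is at most
\[
\|\dot M\|^2=2\delta^2\|\Omega\|^2+O(\rho\kappa^6).
\]

For the first term of \eqref{eq:Q}, put $\beta_i(U,U')=\frac12\langle[U,G],[U',\Pi_i]\rangle$ for antisymmetric $U,U'$. The identities above give
\begin{align*}
\textstyle\sum_in_i\beta_i(\Omega^-,\Omega^-)&=\langle\cD\Omega,B-\delta\Omega\rangle,\\
\textstyle\sum_in_i\beta_i(\Omega^-,X_i^-)&=-\langle\cD\Omega,B\rangle+O(\rho\kappa^6),\\
\textstyle\sum_in_i\beta_i(X_i^-,X_i^-)&\le-\delta+O(\rho\kappa^3).
\end{align*}
Since $\beta_i(U,U')=-\frac12\tr(G[U,[U',\Pi_i]])$, the Jacobi identity yields
\[
\beta_i(U,U')-\beta_i(U',U)=-\tfrac12\tr\big([\Pi_i,G]\,[U,U']\big),
\]
whose absolute value is at most $\rho\|U\|\|U'\|$. So $\sum_in_i\beta_i(X_i^-,\Omega^-)$ also equals $-\langle\cD\Omega,B\rangle+O(\rho\kappa^6)$. Adding all the terms,
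\[
Q(A)\le-\delta-\langle\cD\Omega,B+\delta\Omega\rangle+2\delta^2\|\Omega\|^2+O(\rho\kappa^6).
\]
Finally,
\begin{align*}
\langle\cD\Omega,B+\delta\Omega\rangle&=\sum_{j<q}(g_j-g_q)(s_j-s_q+2\delta)\Omega_{jq}^2\\
&\ge2\delta^2\|\Omega\|^2 .
\end{align*}
Thus $Q(A)\le-\kappa^{-2}+O(c_0\kappa^{-2})\le-\frac12\kappa^{-2}$ for a small enough $c_0\le\frac1{16}$. Dividing by $\|A\|^2$ proves the theorem. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:alg}}
Condition (i) says that $[\Pi_i,G]=0$ for all $i$, that is, $\nabla R=0$. By \eqref{eq:expand}, both conditions are necessary.

Conversely, assume (i) and (ii). Then $G$ commutes with $M$, and so does $H=MGM$. Take a common orthonormal eigenbasis of $H$ and $M$. Suppose that two of its vectors have eigenvalues $\lambda>\lambda'$ for $H$ and $a<a'$ for $M$. Rotating all the subspaces by an angle $t$ in their plane changes $R$ by $-(\lambda-\lambda')(1/a-1/a')\sin^2t$, which contradicts (ii). Hence the design is aligned. After normalization, Theorem~\ref{thm:robust} gives $R(\Pi)<J+\epsilon$ for every $\epsilon\in(0,1]$, so the design is optimal.

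For the corollary, let $\|A\|=1$. Along $\Pi^{tA}$ we have $M\succeq I$, and the $j$-th derivative of $M$ has operator norm at most $2^jN$. Since $\tr H\le d$, the second and third derivatives of $R$ are $O(dN^3)=O(\kappa^3)$. A gradient step therefore lowers $R$ by at least $\zeta t-O(\kappa^3t^2)$, and a curvature step by at least $\zeta t^2-O(\kappa^3t^3)$. For small $c_1$, both amounts are at least $\zeta t^2/2=\frac12c_0c_1^2\kappa^{-30}$. Alignment does not increase $R$, and $0\le R\le d\le\kappa$. So there are $O(\kappa^{31})$ iterations, and Theorem~\ref{thm:robust} applies at termination. \qed

\subsection{Proof of Theorem~\ref{thm:finite}: Achievability}
From now on, constants may depend on the fixed parameters of the problem. Let $z_i\in\ints^d$ count the symbols $1,\dots,d$ at node $i$. In the next two lemmas we consider one worker and drop its index. The first lemma superimposes integer streams on real coordinates, as in real interference alignment \cite{ria}, and resolves the ambiguity with side information, as in Wyner--Ziv coding \cite{wz}.

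\begin{lemma}\label{lem:decode}
Let the worker have effective dimension $r$, let $K$ be a fixed $r\times d$ integer matrix, and put $W=Kz$. There are a statistic function and an estimate $\hat W$, computed from $Y$ and $z_0$, such that $\E\|\hat W-W\|^2=o(N)$ uniformly in $p$.
\end{lemma}

\begin{proof}
Put $L=c\,2^b/N$, where $c>0$ is small in terms of $K$. For an $m\times r$ matrix $B$ with entries in $[-L,L]$, define $f(0)=\frac12\mathbf 1$ and $f(x)=\frac12\mathbf 1+2^{-b}nBKe_x$, where $e_x$ is the $x$-th coordinate vector. Then $f$ takes values in $[0,1]^m$ and
\[
Y=\lfloor2^{b-1}\mathbf 1+BW\rfloor.
\]
In case (a) of Definition~\ref{def:eff}, take $B=LI$. Then $Y$ determines each coordinate of $W$ to within $1/L=o(\sqrt N)$.

In case (b), choose $\omega\to\infty$ so slowly that
\[
\omega^r\ll2^{mb}N^{-r/2}\asymp L^mN^{-(r-2m)/2}.
\]
In particular $\omega^2\ll L$. We claim that for large $N$ there is an $m\times(r-m)$ matrix $B'$, with entries in $[-L,L]$, such that
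\begin{equation}\label{eq:sep}
\|B'w\|_\infty>3\omega^2
\end{equation}
for all integer vectors $w$ with $0<\|w\|_\infty\le2\omega\sqrt N$. If $r=2m$, take $B'=LI$. If $r>2m$, draw the entries independently and uniformly. A vector with $\|w\|_\infty=t$ violates \eqref{eq:sep} with probability at most $(3\omega^2/(Lt))^m$, and there are $O(t^{r-m-1})$ such vectors. The expected number of violations is $O(\omega^rN^{(r-2m)/2}L^{-m})=o(1)$, which proves the claim.

Take $B=[\,B',\ \omega N^{-1/2}I_m\,]$ and put $\bar W=(n/n_0)Kz_0$. Let $\hat W$ be any integer vector that produces the message $Y$ and satisfies $\|\hat W-\bar W\|_\infty\le\omega\sqrt N$. If there is none, let $\hat W=\bar W$.

Suppose that $\|W-\bar W\|_\infty\le\omega\sqrt N$, so that $W$ itself is a candidate. Split $w=\hat W-W$ as $(w',w'')$ according to the blocks of $B$. Then $\|Bw\|_\infty<1$ and $\|w\|_\infty\le2\omega\sqrt N$, so $\|B'w'\|_\infty\le1+2\omega^2$. By \eqref{eq:sep}, $w'=0$, and hence $\|w''\|_\infty\le\sqrt N/\omega$.

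Otherwise $\|\hat W-W\|_\infty\le2\|W-\bar W\|_\infty$. Since $\E\|W-\bar W\|^4=O(N^2)$, this event contributes $O(N/\omega^2)$ to the mean square error.
\end{proof}

Choose $r_i\times d$ integer matrices $K_i$ of rank $\bar r_i$, and let $\Pi_i$ project on the row space of $K_i\Sigma^{1/2}$. Rational subspaces are dense, so $\Pi$ can be made arbitrarily close to an optimal design for the weights $\alpha_i$. With $\dagger$ denoting the pseudoinverse, node $0$ outputs $\theta(\tilde p)$, where
\[
\tilde p=\Sigma^{1/2}M^{-1}\Big(\Sigma^{-1/2}z_0+\sum_{i=1}^k(K_i\Sigma^{1/2})^\dagger\hat W_i\Big).
\]
If $\hat W_i$ is replaced by $K_iz_i$, the $i$-th summand becomes $\Pi_i\Sigma^{-1/2}z_i$. The vector $\sqrt N\,\Sigma^{-1/2}(\tilde p-p_h)$ then has mean zero, covariance $NM^{-1}+o(1)$ and bounded fourth moments, uniformly for $\|h\|\le C$. By Lemma~\ref{lem:decode}, using $\hat W_i$ changes this vector by $o(1)$ in $L^2$, so its squared norm remains uniformly integrable. Now \eqref{eq:taylor} and \eqref{eq:global} give
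\[
N\E_h\big[\cE_{p_h}(\theta(\tilde p))\big]=\tfrac12NR(\Pi)+o(1)
\]
uniformly in $h$. Letting $\Pi$ approach the optimum shows that, for every $C$,
\[
N\cR_N(C)\le\tfrac12NJ(\bar r_1,\dots,\bar r_k)+o(1).
\]

\subsection{Proof of Theorem~\ref{thm:finite}: Converse}
Write $\cL_h$ for the law under $p_h$ and $\TV$ for total variation distance. We use the local limit theorem for the multinomial distribution in the following form. Uniformly for $\|h\|\le C$, the law of $z_i$ is within $o(1)$ in total variation of that of a Gaussian vector with mean $n_ip_h$ and covariance $n_i\Sigma$, rounded to $\ints^d$. Indeed, by Stirling's formula the ratio of the two mass functions tends to $1$ uniformly within distance $O(\sqrt N)$ of the mean. Rounding commutes with integer shifts. Hence, for $u\in\ints^d$ and $\|h\|,\|h'\|\le C$,
\begin{equation}\label{eq:shift}
\begin{split}
&\TV\big(\cL_{h'}(z+u),\cL_h(z)\big)\\
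&\qquad\le o(1)+O\big(\|u-n(p_h-p_{h'})\|/\sqrt N\big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:blind}
Let the worker have effective dimension $r$. For every $f\colon\cX\to[0,1]^m$ there is an orthogonal projection $\Pi$ of rank $\min(r,d)$ such that
\[
\TV\big(\cL_h(Y),\cL_{\Pi h}(Y)\big)=o(1),
\]
uniformly in $f$ and in $\|h\|\le C$.
\end{lemma}

\begin{proof}
We may assume that $r<d$. Write $Y=\varphi(z)=\lfloor Fz+y\rfloor$, where $F$ is an $m\times d$ matrix with $\|F\|=O(2^b/N)$. Define the norm
\[
\|u\|_*^2=\|u\|^2/N+\|Fu\|^2,
\]
and put $q=d-r+m$.

\emph{Short integer vectors.} We claim that there are linearly independent $u_1,\dots,u_q\in\ints^d$ with $\|u_j\|_*\le\eta$, where $\eta\to0$ does not depend on $f$. In case (a), $q=d$ and the coordinate vectors suffice.

In case (b), let $\sigma_1\le\dots\le\sigma_d$ be the successive minima of $\ints^d$ in this norm. Minkowski's second theorem \cite[Ch.~VIII]{cassels} bounds their product by $2^d$ divided by the volume of the unit ball. Since $\rank F\le m$ and $2^b\ge\sqrt N$,
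\[
\prod_j\sigma_j=O\big(\det(I/N+F^\T F)^{1/2}\big)=O\big(2^{mb}N^{-(d+m)/2}\big).
\]
Every $\sigma_j$ is at least $N^{-1/2}$. Therefore
\[
\sigma_q^{\,d-q+1}\le N^{(q-1)/2}\prod_j\sigma_j=O\big(2^{mb}N^{-(r+1)/2}\big)\to0,
\]
which proves the claim.

\emph{The projection.} The space $\spn(u_1,\dots,u_q)\cap\ker F$ has dimension at least $q-m=d-r$. Choose $\Pi$ of rank $r$ so that $\Sigma^{1/2}\ker\Pi$ lies in this space. Then so does $v=n(p_h-p_{\Pi h})$. Rounding the coefficients of $v$ gives $u\in\ints^d$ with $u-v=\sum_j\vartheta_ju_j$ and $|\vartheta_j|\le1$. Thus $\|u-v\|\le d\eta\sqrt N$. By \eqref{eq:shift}, it remains to show that $\varphi(z+u)=\varphi(z)$ with probability $1-o(1)$ under $p_{\Pi h}$.

\emph{Quantizer boundaries.} Consider one coordinate $\lfloor a^\T z+y_0\rfloor$ of $\varphi(z)$. Let $\rho=\max_j|a^\T u_j|\le\eta$, attained at $u_*\in\{u_1,\dots,u_q\}$. Since $a^\T v=0$, we have $|a^\T u|\le d\rho$. If $\rho=0$, the coordinate does not change. Otherwise it can change only if $z$ lies in the set $\mathcal B$ of integer vectors for which $a^\T z+y_0$ is within $d\rho$ of an integer.

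Put $t_0=\lfloor\eta^{-1/2}\rfloor$. For fixed $z$, the numbers $a^\T(z+tu_*)+y_0$, $1\le t\le t_0$, form a progression with spacing $\rho$ in an interval of length at most $\sqrt\eta$. For small $\eta$ this progression comes within $d\rho$ of at most one integer. So at most $2d+1$ of the points $z+tu_*$ belong to $\mathcal B$. On the other hand, $\|tu_*\|\le\sqrt{\eta N}$, so \eqref{eq:shift} gives $\Prob(z+tu_*\in\mathcal B)\ge\Prob(z\in\mathcal B)-o(1)$ uniformly in $t$. Averaging over $t$,
\[
\Prob(z\in\mathcal B)\le(2d+1)/t_0+o(1)=o(1).
\]
A union bound over the $m$ coordinates completes the proof.
\end{proof}

We now simulate an arbitrary protocol from independent Gaussian vectors $\xi_i$ with mean $h$ and covariance $(N/n_i)I$. Let $\mathsf z_i(\xi)$ be the rounding of $n_ip^\circ+n_i\Sigma^{1/2}\xi/\sqrt N$, replaced by a fixed count vector if it is not a valid one.

The simulator observes $\xi_0$ and gives node $0$ a uniformly ordered sample with counts $\mathsf z_0(\xi_0)$. At step $i$, the simulated past determines $f_i$, and hence a projection $\Pi_i$ from Lemma~\ref{lem:blind}. This choice can be made measurable, since for fixed $N$ there are finitely many maps from counts to messages. The simulator observes only $\Pi_i\xi_i$ and adds independent centered Gaussian noise of covariance $(N/n_i)(I-\Pi_i)$. The sum has mean $\Pi_ih$ and covariance $(N/n_i)I$. The simulator applies $\mathsf z_i$ to it and encodes the result. By the local limit theorem and Lemma~\ref{lem:blind}, each step has the correct conditional law up to $o(1)$. So the simulated and true observations of node $0$ are within $o(1)$ in total variation, uniformly over protocols and over $\|h\|\le C$.

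Fix $\Lambda,\tau>0$. Put $\chi(x)=\min(\frac12\|x\|^2,\Lambda)$ and $\hat a=\sqrt N\,V^{1/2}(\hat\theta-\theta^*)$. By \eqref{eq:taylor} and \eqref{eq:global},
\[
N\cE_{p_h}(\hat\theta)\ge\chi(\hat a-Th)-o(1)
\]
uniformly in $\hat\theta$ and in $\|h\|\le C$. In the simulation, give $h$ a centered Gaussian prior of covariance $\tau I$. Each $\Pi_i$ is a function of earlier observations and independent randomness. Hence, given everything the simulator knows, $h$ is Gaussian with inverse covariance $\tau^{-1}I+M/N$, where $M$ belongs to the realized design.

Anderson's lemma \cite[Lemma~8.5]{vdv} states that a shift of a centered Gaussian vector cannot decrease the expectation of a function with convex symmetric sublevel sets. The posterior expectation of $\chi(\hat a-Th)$ is therefore at least
\[
\Psi(\Pi)=\E\chi\big(T(\tau^{-1}I+M/N)^{-1/2}\xi\big),
\]
where $\xi$ is standard Gaussian. A maximum risk dominates an average risk, and $\chi\le\Lambda$. Thus
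\[
N\cR_N(C)\ge\min_\Pi\Psi(\Pi)-\Lambda\Prob(\|h\|>C)-o(1),
\]
where the minimum is over designs of ranks $\bar r_i$. Let $N\to\infty$, then $C\to\infty$, and finally $\Lambda,\tau\to\infty$. Since $\frac12\alpha_0I\preceq M/N\preceq I$ for large $N$, the difference $\Psi(\Pi)-\frac12NR(\Pi)$ tends to zero in the last limit, uniformly in $\Pi$ and in large $N$. This gives the matching lower bound and proves Theorem~\ref{thm:finite}. \qed

\end{document}
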